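# Hard Constraints under Asymmetric Differential Privacy: A Private Constructive Local Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric differential privacy (ADP) protects the presence of an item but not its absence, so a mechanism can certify that a count is below a threshold. We show that it can also publish an entire decision that is certain to respect every private constraint, under the hypothesis of the Lovász Local Lemma.

Suppose each record is one constraint on independent variables, is violated by a random assignment with probability at most $p$, and shares variables with at most $D$ others, where $\mathrm ep(D+1)\le1$. On these datasets our mechanism always satisfies all constraints and is purely ADP with $\varepsilon=\mathrm ep+\gamma$. Its expected running time is polynomial in the input size and $1/\gamma$. For $k$-CNF formulas, this $\varepsilon$ is optimal up to the factor $\mathrm e$ and the term $\gamma$, and the range of $D$ is asymptotically optimal. By contrast, the worst-case probability that an $(\varepsilon,\delta)$-DP mechanism satisfies $n$ disjoint clauses is at most $2^k(\mathrm e^\varepsilon/n+\delta)$.

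The privacy analysis extends to Shearer's condition and to sparse sets of forbidden patterns in permutations. A variant that may abstain is private without any sparsity assumption.

## I. Introduction

Differential privacy (DP) [2] is the standard way to limit what a release says about one person. One of its costs is that the release cannot make a certain statement about the data. Takagi, Kato, Cao and Yoshikawa [1] pointed out that this cost can be unacceptable. In an epidemic, a location must never be declared safe by mistake. They introduced ADP, which bounds the evidence that a person did visit a location and permits evidence that the person did not. Their mechanisms ALap and SALap answer threshold queries with one-sided error.

They also observed that answering many high-sensitivity queries is difficult when the threshold and $\varepsilon$ are small, and they left open how far ADP is useful beyond location monitoring. Labels such as "safe" are published so that somebody can make a decision. We therefore ask whether the decision itself can be published, with a guarantee of safety, even at threshold zero and with very small $\varepsilon$.

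For example, a school assigns each of its classes to a morning or an afternoon shift. Each family confidentially reports one combination of shifts, for some $k$ classes, that would endanger it. The school must publish one timetable that avoids every reported combination, without exposing a report. This is a $k$-CNF formula with private clauses. Under DP with small $\varepsilon$ and $\delta$, the school cannot guarantee much more than a random timetable does.

Without privacy, the basic tool for such problems is the Lovász Local Lemma [9]. A solution exists whenever $\mathrm ep(D+1)\le1$, and the Moser–Tardos algorithm [11] finds one by repeatedly resampling the variables of a violated constraint. We show that a solution can be found under ADP in the same range, with a privacy loss proportional to $p$ and independent of the number of records.

Neither obvious approach gives this result. A uniformly random solution is private, but sampling one is intractable in general once $pD^2$ exceeds a constant. The Moser–Tardos algorithm is efficient, but we show that its fixed-order version can have privacy loss $\Omega(1/p)$.

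Our mechanism, *look-ahead resampling* (LAR), fixes all resampling randomness in advance. It then selects, among all possible executions, the best one in a random lexicographic order. Any final part of a best execution is itself a best execution. We can therefore remove the part of the history that involves a given constraint and obtain a run without that constraint that has *the same output*. Counting the removed parts bounds the privacy loss.

Our contributions are as follows.

- For independent variables, we prove a pointwise privacy bound for LAR under Shearer's condition (Theorem V.2). Under $\mathrm ep(D+1)\le1$, it gives $(\mathrm ep+\gamma)$-ADP in expected time polynomial in the input size and $1/\gamma$.
- We extend this to larger records and positive thresholds (Corollary V.3). For clauses, we give a lower bound that matches up to $\gamma$ and a factor of at most $\mathrm e$ (Proposition V.4). The factor tends to $1$ as $p(D+1)\to0$.
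- We obtain privacy on all datasets by allowing abstention (Theorem V.5). We also treat sparse sets of bounded-size forbidden patterns in permutations (Theorem V.6).
- We show that DP cannot solve the problem with comparable parameters (Proposition III.1). On local-lemma instances of $k$-SAT, our mechanism also gives an efficient $\varepsilon$-DP algorithm whose violation rate is optimal up to a constant factor (Corollary VI.2).

### A. Related Work

*One-sided privacy.* ADP is closely related to the one-sided DP of Kotsogiannis et al. [3]. Ghazi et al. [4] proved one-sided guarantees for greedy algorithms and observed that subsampling makes such guarantees two-sided. We use their observation in Section VI-C.

*Private constraints.* Work on DP optimization avoids hard private constraints in several ways. It outputs implicit solutions [5], allows some violations [6], or tightens low-sensitivity right-hand sides under approximate DP [7]. Dharangutte et al. [8] study DP Max-CSP with private constraints. For large $\varepsilon$, they show that the deficit in the approximation ratio lies between $\Omega(\mathrm e^{-\varepsilon})$ and $O(1/\varepsilon)$.

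*The algorithmic local lemma.* The resampling table is due to Moser and Tardos [11]. Kolipaka and Szegedy [12] extended their analysis to Shearer's condition [10]. Harris and Srinivasan [14] resampled permutations by swaps, and Kolmogorov [15] identified the role of commutativity.

The closest work is that of Haeupler and Harris [13]. To obtain a parallel algorithm, they enumerate all single-sink witness DAGs compatible with a table and select a maximal consistent family. LAR uses their architecture and their method of enumeration. We add a particular selection rule, a cutoff that preserves privacy, and the restart argument of Lemma IV.4. Known bounds on the Moser–Tardos output distribution, such as [16], compare it with the product measure. Privacy requires comparing the output distributions of two different instances at every point.

*Sampling solutions.* Partial rejection sampling [17] makes the output independent of the history when dependent bad events are disjoint. For general constraints on uniform variables, Liu et al. [18] sample exactly under $4\mathrm ep(D+1)^2\le1$; see also [19], [20]. This is tight up to a constant unless $\mathrm{NP}=\mathrm{RP}$ [21], [18, Appendix A].

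## II. Background

We first describe the problem, then the privacy definitions, and finally the local-lemma conditions.

| Symbol | Meaning |
|---|---|
| $z\in\mathcal Z$, $\mu$ | A plan, and a public distribution on plans |
| $A$, $p_A$ | A constraint, and its violation probability under $\mu$ |
| $\mathcal A,\mathcal B$ | Instances, that is, sets of constraints |
| $X=(x^1,\dots,x^n)$ | A dataset |
| $f_A(X)$, $t$ | The number of records containing $A$, and the threshold |
| $b$, $s$ | Bounds on the size and total probability of a record |

### A. Problem Setting: Safe Plans

Let $\mathcal Z$ be a finite set of *plans* with a public distribution $\mu$, and let $\mathcal U$ be a public finite set of *constraints*. We write $z\in A$ when plan $z$ violates constraint $A$, and put $p_A=\mu(A)>0$.

A record is a possibly empty set $x\subseteq\mathcal U$ with $|x|\le b$ and $\sum_{A\in x}p_A\le s$. The numbers $n,b,s$ and an integer threshold $0\le t<n$ are public. Constraints play the role of the locations in [1].

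**Definition II.1.** A plan is *safe* for $X$ if it violates no constraint $A$ with $f_A(X)>t$.

In the *clause model*, $\mu$ is uniform on $\{0,1\}^m$ and $\mathcal U$ consists of all clauses on $k$ distinct variables. Thus $p_A=2^{-k}$.

### B. Differential Privacy and ADP

A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(X)\in S]\le\mathrm e^\varepsilon\Pr[M(X')\in S]+\delta$ for all $S$ and all $X,X'$ that differ in one record. We write $\varepsilon$-DP when $\delta=0$.

**Definition II.2 (ADP).** Write $X\to X'$ if $X'$ arises from $X$ by replacing one record with a subset of it. A mechanism is $\varepsilon$-ADP if, for every output $z$ and all $X\to X'$,
$$\Pr[M(X)=z]\le\mathrm e^\varepsilon\Pr[M(X')=z].$$

This is ADP [1] with all the statements "the record does not contain $A$" declared non-sensitive. An adversary who knows the other records can increase the odds of a record against any of its subsets by a factor of at most $\mathrm e^\varepsilon$. A mechanism is private *on a class* of datasets if the relevant inequality holds for pairs in that class. All classes below are closed under $\to$.

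### C. Local-Lemma Conditions

In the *product setting*, a plan consists of $m$ variables that are independent under $\mu$. Each constraint depends on a nonempty set of variables, its *scope*.

Two distinct constraints *agree* if, for every shared variable, violating either constraint forces that variable to one and the same value. In particular, constraints with disjoint scopes agree. All other pairs *conflict*, and every constraint conflicts with itself. Let $\Gamma(A)$ be the set of constraints that conflict with $A$. Define
$$Q(\mathcal A)=\sum_{I}(-1)^{|I|}\prod_{A\in I}p_A,$$
where $I$ ranges over the pairwise agreeing subsets of $\mathcal A$.

The instance $\mathcal A$ satisfies *Shearer's condition* if $Q(\mathcal B)>0$ for all $\mathcal B\subseteq\mathcal A$. In that case we put
$$W(\mathcal A)=\sum_{A\in\mathcal A}\frac{Q(\mathcal A\setminus\Gamma(A))}{Q(\mathcal A)}.$$

The *load* of $\mathcal A$ is $\max_{A\in\mathcal A}\sum_{B\in\mathcal A\cap\Gamma(A)}p_B$. It is at most $p(D+1)$.

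For $0\le\lambda\le1/\mathrm e$, let $\kappa=\kappa(\lambda)$ be the least solution of $\kappa=\mathrm e^{\kappa\lambda}$. Then $1\le\kappa\le\mathrm e$, and hence $\kappa\le\mathrm e^{\mathrm e\lambda}\le1+5\lambda$.

In running times, we count each of the following as one step: sampling a variable, drawing a uniform integer, evaluating a constraint, and testing a conflict.

## III. Insufficiency of Existing Approaches

Throughout this section $t=0$, and each record holds at most one constraint.

### A. $(\varepsilon,\delta)$-DP

**Proposition III.1.** Consider the clause model with $m\ge kn$, and let $M$ be an $(\varepsilon,\delta)$-DP mechanism, which may abstain. There is a dataset of $n$ clauses with disjoint scopes on which $M$ outputs a safe plan with probability at most $2^k(\mathrm e^\varepsilon/n+\delta)$.

*Proof.* Fix $n$ disjoint scopes, and let $X$ contain a uniformly random clause on each. Let $\alpha$ be the probability that $M(X)$ is a safe plan. Let $E_i(X)$ be the set of plans that violate the $i$th clause of $X$ and no other.

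Obtain $X^{(i)}$ by redrawing the $i$th clause independently. Any plan violates the new clause with probability $2^{-k}$. Therefore
$$2^{-k}\alpha\le\Pr[M(X)\in E_i(X^{(i)})]\le\mathrm e^\varepsilon\Pr[M(X^{(i)})\in E_i(X^{(i)})]+\delta .$$
The dataset $X^{(i)}$ has the same law as $X$, and the sets $E_i(X)$ are disjoint. Summing over $i$ gives $n2^{-k}\alpha\le\mathrm e^\varepsilon+n\delta$. ∎

### B. ALap and SALap

One could apply ALap or SALap to the counts $f_A$, and then look for a plan that violates only clauses certified to be absent. These mechanisms use independent noise for each count. Even on the empty dataset, ADP allows each test to certify with probability at most $1-\mathrm e^{-\varepsilon}$.

Every plan violates $\binom mk$ clauses of $\mathcal U$. So a certified plan exists with probability at most $2^m(1-\mathrm e^{-\varepsilon})^{\binom mk}$. For fixed $\varepsilon$ and $k\ge2$, this tends to zero as $m$ grows.

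### C. Conditioning

Suppose we sample from $\mu$ conditioned on safety. Adding $A$ to an instance $\mathcal B$ multiplies the probability of each surviving plan by $1/\mu(z\notin A\mid z\text{ satisfies }\mathcal B)$. The usual proof of the local lemma bounds exactly this quantity. Thus the *existence* of a private mechanism follows quickly from known results. As noted in Section I-A, this sampler is intractable in general beyond $pD^2=O(1)$. For clauses, that means $D=O(2^{k/2})$.

### D. The Moser–Tardos Algorithm

**Proposition III.2.** Consider the Moser–Tardos algorithm that always resamples the first violated constraint in a fixed order. For every integer $d\ge1$, there is an instance with $p=1/(9d)$ and $D\le2d$ in which deleting one constraint divides the probability of some output by at least $(10/9)^d/(16d)$.

These instances satisfy $\mathrm ep(D+1)<1$, yet the privacy loss is $\Omega(1/p)$.

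*Proof.* Take binary variables $u,v_i,v_{ij}$ for $i,j\in[d]$, each equal to $1$ with probability $\sqrt p$. Take one more variable $u'$, equal to $1$ with probability $p$. The constraints, in order, are
$$C_i=\{u=v_i=1\},\qquad B_{ij}=\{v_i=v_{ij}=1\},\qquad A=\{u=0,\ u'=1\}.$$
Let $z$ have $u=1$ and all other variables $0$. Suppose we resample a prescribed sequence of constraints. The probability that each is violated at its turn and the final assignment is $z$ equals $\mu(z)$ times the product of their probabilities.

Without $A$, a variable equal to $0$ is never resampled. A run ending in $z$ therefore has $u=1$ throughout. Whenever $B_{ij}$ is violated, so is $C_i$, and hence only the $C_i$ are resampled. The probability of $z$ is at most $\mu(z)\sum_{r\ge0}(dp)^r=\frac98\mu(z)$.

With $A$, choose at most one $B_{ij}$ for each $i$, list the chosen constraints in order, and append $A$. If this sequence is feasible and ends in $z$, then $u=0$ until the last step, and no unlisted constraint is ever violated. So the algorithm follows the sequence. The probability of $z$ is thus at least
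$$\mu(z)\,p_A(1+dp)^d\ge\mu(z)\frac{2}{27d}\Big(\frac{10}9\Big)^d .$$
Dividing the two bounds proves the claim. ∎

## IV. Look-Ahead Resampling

We first describe executions up to the order of commuting steps. We then define LAR and prove its privacy guarantee in a form that covers both variables and permutations.

### A. Traces

We recall the standard language of traces, or heaps of pieces [22], [23]. Let $\Sigma$ be a finite alphabet with a reflexive, symmetric conflict relation. A *trace* is a word considered up to swaps of consecutive non-conflicting letters. Traces form a cancellative monoid under concatenation.

The *pieces* of a trace are the occurrences of its letters, named by letter and occurrence number. They are ordered by the transitive closure of "occurs earlier than and conflicts with". We call $g$ a *prefix* of $h$ if $h=gh'$ for some $h'$. The prefixes of $h$ correspond exactly to its down-sets.

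A *pyramid* is a trace with exactly one maximal piece, its *top*. For a letter $a$, the trace $ca$ is a pyramid if and only if every maximal piece of $c$ conflicts with $a$. Let $\Pi(h)$ be the set of prefixes of $h$ that are pyramids. It has one member for each piece of $h$, namely the down-set of that piece.

We use three elementary facts.

**(T1)** If $g$ and $h$ are prefixes of a common trace, the union of their down-sets is a prefix $g\vee h$. It consists of $g$ followed by the pieces of $h$ not in $g$, so it does not depend on the common trace. It exists exactly when this expression and the one with $g,h$ exchanged give the same trace, which can be tested in polynomial time. We have $\Pi(g\vee h)=\Pi(g)\cup\Pi(h)$, and every trace is the join of its pyramids.

**(T2)** For $\Sigma'\subseteq\Sigma$, every trace factors uniquely as $gh$, where $h$ is over $\Sigma'$ and no maximal piece of $g$ has its letter in $\Sigma'$. Indeed, $g$ must be the down-set generated by the pieces outside $\Sigma'$.

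**(T3)** Let each of $\Sigma_1,\dots,\Sigma_r$ consist of pairwise conflicting letters. Suppose all maximal pieces of $c$ lie in their union. Then $c=P_1\cdots P_r$, where $P_i$ is empty or a pyramid with top in $\Sigma_i$. To see this, split off the down-set of the last piece in $\Sigma_1$, then that of the last remaining piece in $\Sigma_2$, and so on. The remainder is an up-set containing no maximal piece, so it is empty.

For a trace $g$ and a pyramid $P$, let $\iota_g(P)$ be the down-set, in $gP$, of the top of $P$.

**Lemma IV.1.** The map $\iota_g$ is injective, and for every trace $h$,
$$\Pi(gh)=\Pi(g)\ \sqcup\ \iota_g(\Pi(h)).$$

*Proof.* The prefix $\iota_g(P)$ of $gP$ contains every piece of $P$. Hence $g\vee\iota_g(P)=gP$, and cancelling $g$ recovers $P$.

A piece of $g$ has the same down-set in $gh$ as in $g$. If a piece of $h$ has down-set $P$ in $h$, then $gP$ is a prefix of $gh$ containing it. Its down-set in $gh$ is therefore $\iota_g(P)$. Distinct pieces have distinct down-sets. ∎

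### B. Definition

A *resampling system* has an alphabet $\Sigma$ in which each letter belongs to one constraint, and a random *table* $T$ with a current plan $z(T)$. Each letter $a$ acts on tables by a partial map $T\mapsto T/a$. We require two properties.

- **(R1)** If $z(T)\in A$, then $T/a$ is defined for some letter $a$ of $A$.
- **(R2)** If $a$ and $a'$ do not conflict, then $(T/a)/a'=(T/a')/a$, and each side is defined whenever the other is.

By (R2), the notation $T/g$ makes sense for a trace $g$. We call $g$ *valid* for $T$ if $T/g$ is defined. Prefixes of valid traces are valid.

The *weight* $w(g)$ is the product of $p_A$ over the pieces of $g$, where $A$ is the constraint of the piece. Our last requirement is that applying a trace leaves fresh randomness.

- **(R3)** For every trace $g$ there is a set $C_g\subseteq\mathcal Z$ such that, for every measurable set $E$ of tables,
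$$\Pr[g\text{ is valid},\ T/g\in E]=w(g)\Pr[T\in E,\ z(T)\in C_g].$$

A trace is *over* $\mathcal A$ if all its letters belong to constraints in $\mathcal A$. A *candidate* for $(\mathcal A,T)$ is a pyramid $ca$ over $\mathcal A$ such that $c$ is valid. In particular, every valid pyramid over $\mathcal A$ is a candidate.

**Algorithm 1: $\mathrm{LAR}_L(\mathcal A)$.** The cutoff $L$ is public. Repeat the following trial independently until one succeeds.

1. Draw a table $T$, generating entries as they are needed.
2. Start a list with all one-letter traces over $\mathcal A$. While possible, add a new entry $(c\vee P)a$, where $ca$ and $P$ are listed, the top of $P$ conflicts with $a$, and $c\vee P$ exists and is valid. If the list exceeds $L$ entries, the trial fails.
3. Put the valid listed pyramids in a uniformly random order.
4. Start with the empty trace $h$. For each $P$ in this order, replace $h$ by $h\vee P$ if this join exists and is valid.
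5. Output $z(T/h)$.

For the analysis, we generate the order from independent uniform priorities $\rho(P)\in[0,1]$, one for every pyramid over $\Sigma$. Ties have probability zero. A trial is then a function of $(\mathcal A,T,\rho)$. We say that it *selects* the final trace $h^*$ of Step 4.

**Lemma IV.2.** A trial succeeds exactly when there are at most $L$ candidates, and it then lists all of them. After reading the instance, it uses $\mathrm{poly}(L)$ operations on letters and tables.

*Proof.* Every maximal piece of $c\vee P$ is maximal in $c$ or is the top of $P$. So every listed entry is a candidate.

Conversely, we show by induction on length that, without the cutoff, every candidate $ca$ is listed. Let $P_1,\dots,P_r$ be the down-sets of the maximal pieces of $c$. They are shorter candidates, so they are listed. The entries $(P_1\vee\dots\vee P_i)a$ are then listed for $i=1,\dots,r$, and the last of these is $ca$.

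By (T1) and induction, whenever $ca$ is listed, all of $\Pi(c)$ is already listed. Hence no entry has more than $L+1$ pieces, and $h^*$ has at most $L$. ∎

Say that $h$ *beats* $h'\ne h$ if the earliest pyramid in the symmetric difference $\Pi(h)\triangle\Pi(h')$ belongs to $\Pi(h)$. At most one trace in a family can beat all the others.

**Lemma IV.3.** In a successful trial, $h^*$ beats every other valid trace over $\mathcal A$. The output violates no constraint of $\mathcal A$.

*Proof.* Let $h'\neq h^*$ be valid and over $\mathcal A$. Suppose the earliest $P\in\Pi(h^*)\triangle\Pi(h')$ lies in $\Pi(h')$. Every pyramid accepted before $P$ lies in $\Pi(h^*)$, and hence in $\Pi(h')$. Their join with $P$ is a prefix of $h'$, so it is valid. Thus $P$ is accepted, contradicting $P\notin\Pi(h^*)$.

If the output violated some $A\in\mathcal A$, then (R1) would give a valid trace $h^*a$ over $\mathcal A$. This trace would beat $h^*$, because $\Pi(h^*a)\supsetneq\Pi(h^*)$. ∎

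### C. Privacy Guarantee

The following deterministic lemma is the main step.

**Lemma IV.4 (Restart).** Let $\mathcal B\subseteq\mathcal A$. Suppose the trial on $(\mathcal A,T,\rho)$ succeeds and selects $gh$, where $h$ is over $\mathcal B$. Then the trial on $(\mathcal B,\,T/g,\,\rho\circ\iota_g)$ succeeds and selects $h$. In particular, both trials output the same plan.

*Proof.* Let $ca$ be a candidate for $(\mathcal B,T/g)$. Then $\iota_g(ca)=c'a$ for a prefix $c'$ of $gc$, and $gc$ is valid for $T$. So $\iota_g$ injects the candidates for $(\mathcal B,T/g)$ into those for $(\mathcal A,T)$. By Lemma IV.2, the second trial succeeds.

The trace $h$ is valid for $T/g$. Let $h'\ne h$ be any other trace over $\mathcal B$ that is valid for $T/g$. Then $gh'$ is valid for $T$, so $gh$ beats $gh'$ under $\rho$. By Lemma IV.1,
$$\Pi(gh)\setminus\Pi(gh')=\iota_g\big(\Pi(h)\setminus\Pi(h')\big),$$
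and the same holds with $h$ and $h'$ exchanged. Hence $h$ beats $h'$ under $\rho\circ\iota_g$. By Lemma IV.3, the second trial selects $h$. Both outputs equal $z(T/gh)$. ∎

Let $\tau_{\mathcal A}(z)$ be the probability that one trial on $\mathcal A$ succeeds and outputs $z$. Let $\mathcal G$ be the set of traces over $\mathcal A$ in which no maximal piece belongs to a constraint of $\mathcal B$. This set includes the empty trace. Define
$$G(\mathcal A,\mathcal B)=\max_{z_0\in\mathcal Z}\ \sum_{g\in\mathcal G:\ z_0\in C_g}w(g).$$

**Proposition IV.5.** Let $\mathcal B\subseteq\mathcal A$ with $G(\mathcal A,\mathcal B)<\infty$. For all $z$,
$$\tau_{\mathcal A}(z)\le G(\mathcal A,\mathcal B)\,\tau_{\mathcal B}(z).$$

*Proof.* By (T2), the trace selected on $\mathcal A$ factors as $gh$, with $g\in\mathcal G$ and $h$ over $\mathcal B$. Lemma IV.4 gives
$$\tau_{\mathcal A}(z)\le\sum_{g\in\mathcal G}\Pr\big[g\text{ is valid, and the trial on }(\mathcal B,T/g,\rho\circ\iota_g)\text{ outputs }z\big].$$
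In each term $g$ is fixed. Since $\iota_g$ is injective, $\rho\circ\iota_g$ has the law of $\rho$ and is independent of $T$. By (R3), the term equals
$$w(g)\Pr\big[z(T)\in C_g,\text{ and the trial on }(\mathcal B,T,\rho)\text{ outputs }z\big].$$
Exchanging the sum and the expectation proves the claim. ∎

It remains to account for repeated trials. Suppose the expected number of candidates for $\mathcal A$ is at most $\gamma L/2$, where $0<\gamma\le1$. By Markov's inequality, a trial succeeds with probability at least $1-\gamma/2\ge\mathrm e^{-\gamma}$. The same holds for every $\mathcal B\subseteq\mathcal A$. So LAR uses at most two trials in expectation, and
$$\Pr[\mathrm{LAR}_L(\mathcal A)=z]\le\mathrm e^\gamma\tau_{\mathcal A}(z),\qquad\tau_{\mathcal B}(z)\le\Pr[\mathrm{LAR}_L(\mathcal B)=z].\tag{1}$$

## V. Mechanisms

We now apply LAR to independent variables, remove the sparsity assumption from the privacy guarantee, and treat permutations. Throughout, $0<\gamma\le1$.

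### A. Independent Variables

#### 1) Definition

The letters are the constraints, with the conflict relation of Section II-C. A table has one infinite stack of independent samples for each variable, and $z(T)$ consists of the top entries. The letter $A$ applies when $z(T)\in A$, and it pops every stack in its scope.

Property (R1) is immediate. For (R2), suppose $A$ and $B$ agree and $AB$ is valid. On each shared variable, the first two entries both equal the forced value. So each letter reads the same values in either order, and the same entries are popped. Finally, the pieces of a trace read disjoint entries and remove exactly those entries. This gives (R3) with $C_g=\mathcal Z$.

#### 2) Privacy analysis

Let $Z(\mathcal A)$ be the total weight of all traces over $\mathcal A$. For $A\in\mathcal A$, let $u_A$ be the total weight of the traces $c$ over $\mathcal A$ for which $cA$ is a pyramid. By (T2), the following identities hold in $[1,\infty]$:
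$$Z(\mathcal A)=G(\mathcal A,\mathcal B)\,Z(\mathcal B)=u_A\,Z(\mathcal A\setminus\Gamma(A))=(1+p_Au_A)\,Z(\mathcal A\setminus\{A\}).\tag{2}$$

The next lemma collects known facts [22], [12], [24]. We include a short proof.

**Lemma V.1.**

(a) $Z(\mathcal A)<\infty$ if and only if Shearer's condition holds. In that case $Z(\mathcal A)=1/Q(\mathcal A)$.

(b) If the load of $\mathcal A$ is at most $\lambda\le1/\mathrm e$, then $u_A\le\kappa(\lambda)$ for all $A\in\mathcal A$.

*Proof.* (a) We use induction on $|\mathcal A|$; the empty case is trivial. Both conditions pass to subsets, so we may assume $Z=1/Q\in(0,\infty)$ on all proper subsets.

Fix $A\in\mathcal A$, and put $\mathcal B=\mathcal A\setminus\{A\}$ and $\mathcal C=\mathcal A\setminus\Gamma(A)$. By (T2), the pyramids $cA$ with $c$ over $\mathcal B$ have total weight
$$r=p_AZ(\mathcal B)/Z(\mathcal C)=p_AQ(\mathcal C)/Q(\mathcal B).$$
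Every trace factors uniquely as a sequence of such pyramids followed by a trace over $\mathcal B$: repeatedly split off the down-set of the first $A$. Hence $Z(\mathcal A)=Z(\mathcal B)\sum_{j\ge0}r^j$. On the other hand, $Q(\mathcal A)=Q(\mathcal B)-p_AQ(\mathcal C)=(1-r)Q(\mathcal B)$. Both conditions are therefore equivalent to $r<1$, and then $Z(\mathcal A)Q(\mathcal A)=1$.

(b) Let $u_A^{(j)}$ count only the traces with at most $j$ pieces, so that $u_A^{(0)}=1$. Apply (T3) to the singletons $\{B\}$ with $B\in\mathcal A\cap\Gamma(A)$. By induction on $j$,
$$u_A^{(j)}\le\prod_{B\in\mathcal A\cap\Gamma(A)}\big(1+p_Bu_B^{(j-1)}\big)\le\mathrm e^{\kappa\lambda}=\kappa .$$
Letting $j\to\infty$ finishes the proof. ∎

**Theorem V.2 (Private constructive local lemma).** In the product setting, let $\mathcal A$ satisfy Shearer's condition, and let $L\ge2W(\mathcal A)/\gamma$. Then $\mathrm{LAR}_L(\mathcal A)$ runs in expected time $\mathrm{poly}(L,m)$ and, with probability one, outputs a plan that violates no constraint of $\mathcal A$. For every $\mathcal B\subseteq\mathcal A$ and every plan $z$,
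$$\Pr[\mathrm{LAR}_L(\mathcal A)=z]\le\mathrm e^{\gamma}\,\frac{Q(\mathcal B)}{Q(\mathcal A)}\,\Pr[\mathrm{LAR}_L(\mathcal B)=z].$$
Moreover, every instance of load at most $\lambda\le1/\mathrm e$ satisfies Shearer's condition, with
$$W(\mathcal A)\le\kappa(\lambda)|\mathcal A|,\qquad\frac{Q(\mathcal B)}{Q(\mathcal A)}\le\prod_{A\in\mathcal A\setminus\mathcal B}\big(1+\kappa(\lambda)p_A\big).$$

*Proof.* By (R3), the expected number of candidates is $\sum_Au_A$. By (2) and Lemma V.1(a), this equals $W(\mathcal A)$, and $G(\mathcal A,\mathcal B)=Q(\mathcal B)/Q(\mathcal A)$. The first part now follows from Lemmas IV.2 and IV.3, Proposition IV.5, and (1).

For the second part, the load bound passes to subinstances. By Lemma V.1(b) and the last identity in (2), adding $A$ to any subinstance multiplies $Z$ by at most $1+\kappa p_A$. Thus $Z(\mathcal A)$ is finite, and both bounds follow. ∎

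*Remark.* Taking $\mathcal B=\mathcal A$ in Lemma IV.4 and arguing as in Proposition IV.5 shows that
$$\Pr[\,g\text{ is a prefix of }h^*\mid\text{the output is }z\,]\le w(g)$$
for every trace $g$ and every possible output $z$. Without the conditioning, this is the familiar witness bound of [11], [13]. For LAR, it remains true even for an observer who sees the entire solution.

We now return to datasets. Put $\phi_B(X)=\min\{1,f_B(X)/(t+1)\}$ and define
$$\lambda_t(X)=\max_{A:\,f_A(X)>0}\ \sum_{B\in\Gamma(A)}p_B\,\phi_B(X).$$
For $t=0$, this is the load of the set of reported constraints.

**Corollary V.3.** In the product setting, fix $\lambda\le1/\mathrm e$. On the datasets with $\lambda_t(X)\le\lambda$, there is a mechanism that always outputs a safe plan, runs in expected time $\mathrm{poly}(n,b,m,1/\gamma)$, and is $\varepsilon$-ADP with
$$\varepsilon=\frac{\kappa(\lambda)\,s}{t+1}+\gamma .$$

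*Proof.* For each $A\in\mathcal U$, add a variable $\xi_A$ that is uniform on $[t+1]$, and put $A_j=A\cap\{\xi_A=j\}$. Let
$$\mathcal A(X)=\{A_j:\ 1\le j\le\min(f_A(X),t+1)\}.$$
The constraints $A_j$ and $B_i$ conflict exactly when $A$ and $B$ do. So this instance has load $\lambda_t(X)$, and it has at most $nb$ members.

Run LAR with $L=\lceil2\mathrm e\,nb/\gamma\rceil$ and output only the original variables. Auxiliary variables that occur in no constraint need not be sampled.

If $f_A(X)>t$, all the $A_j$ are present, so the output avoids $A$. If $X\to X'$, then $\mathcal A(X')\subseteq\mathcal A(X)$, and the removed constraints have total probability at most $s/(t+1)$. Theorem V.2 gives the claim. ∎

#### 3) Optimality

**Proposition V.4.** In the clause model, let $m\ge kb$ and $s=b2^{-k}$. Suppose that, on the datasets with $\lambda_t(X)\le2^{-k}$, a mechanism $M$ is $\varepsilon$-ADP and always outputs a safe plan. Then $\varepsilon\ge s/(t+1)$, regardless of running time.

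*Proof.* Choose $b$ random clauses on fixed disjoint scopes. Any plan satisfies all of them with probability $(1-2^{-k})^b\le\mathrm e^{-s}$. So there is a record $x$ of this form that $M$ satisfies with probability at most $\mathrm e^{-s}$ on the empty dataset.

On the dataset with $t+1$ copies of $x$ and all other records empty, this probability is one. Applying ADP $t+1$ times gives $1\le\mathrm e^{(t+1)\varepsilon}\mathrm e^{-s}$. ∎

### B. Arbitrary Datasets

An arbitrary dataset need not have a safe plan, so we now allow the output $\perp$. We use the observation behind SALap [1] that passing a monotone one-sided test costs no privacy.

Suppose all scopes have size at most $k$. Put
$$\Lambda(X)=k\max_v\sum_{B:\ v\in\mathrm{scope}(B)}p_B\,\phi_B(X),\qquad\Delta=\frac{ks}{t+1}.$$

**Theorem V.5.** In the product setting, let $\varepsilon\ge\mathrm es/(t+1)+\gamma$. There is a mechanism that is $\varepsilon$-ADP on all datasets, runs in expected time $\mathrm{poly}(n,b,m,1/\gamma)$, and outputs either a safe plan or $\perp$. The probability of $\perp$ is
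$$\beta(X)=\min\Big\{1,\ \exp\Big(-\frac\varepsilon\Delta\big(\mathrm e^{-1}-\Lambda(X)\big)\Big)\Big\}.$$

*Proof.* Output $\perp$ with probability $\beta(X)$. Otherwise run the mechanism of Corollary V.3 with $\lambda=1/\mathrm e$. The second case occurs only if $\lambda_t(X)\le\Lambda(X)<1/\mathrm e$.

If $X\to X'$, then $0\le\Lambda(X)-\Lambda(X')\le\Delta$. Hence $\beta(X)\le\mathrm e^\varepsilon\beta(X')$, which handles the output $\perp$. Also $1-\beta(X)\le1-\beta(X')$. If the left side is positive, Corollary V.3 applies to both datasets, which handles every plan. ∎

For example, for $\beta\le1/\mathrm e$, the choice $\varepsilon=2\mathrm e\Delta\ln(1/\beta)+\gamma$ gives abstention probability at most $\beta$ whenever $\Lambda(X)\le1/(2\mathrm e)$.

### C. Permutations

Assignments of $m$ people to $m$ distinct slots do not form a product space. Let $\mu$ be uniform on the permutations of $[m]$. A constraint is now a pattern
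$$A=\{z(i_1)=j_1,\dots,z(i_r)=j_r\},\qquad1\le r\le k,$$
with distinct *rows* $i_\nu$ and distinct *columns* $j_\nu$. Thus $p_A=(m-r)!/m!$. Let $\ell(\mathcal A)$ be the largest total probability of the constraints of $\mathcal A$ that use any one row or any one column.

#### 1) Definition

The letters of $A$ are the pairs $a=(A,y)$, where $y=(y_1,\dots,y_r)$ is a tuple of distinct rows. There are exactly $1/p_A$ of them. The letter *touches* the rows $i_\nu$ and $y_\nu$. Two letters conflict if they touch a common row. Fix a permutation $\sigma_a$ that moves only touched rows and satisfies $\sigma_a(y_\nu)=i_\nu$ for all $\nu$.

A table consists of a uniform permutation $z$ and, for each constraint, an infinite stack of independent uniform tuples. The letter $(A,y)$ applies if $z\in A$ and $y$ is on top of the stack of $A$. It pops that stack and replaces $z$ by $z\circ\sigma_a$.

Property (R1) is immediate. Property (R2) holds because non-conflicting letters read and change disjoint parts of the table.

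For (R3), let $\sigma_g$ be the product of the $\sigma_a$ along $g$, and let $C_g$ be the set of possible plans of $T/g$. The trace $g$ is valid exactly when the popped tuples are the prescribed ones and $z\circ\sigma_g\in C_g$. The first event has probability $w(g)$ and is independent of $z$ and of the remaining stacks. The permutation $z\circ\sigma_g$ is uniform. This proves (R3).

#### 2) Privacy analysis

**Theorem V.6.** Let $4k\,\ell(\mathcal A)\le\lambda\le1/\mathrm e$ and $L\ge2\mathrm e|\mathcal A|m^k/\gamma$. Then $\mathrm{LAR}_L(\mathcal A)$ outputs a permutation avoiding all patterns in $\mathcal A$, in expected time $\mathrm{poly}(L,m)$. For all $\mathcal B\subseteq\mathcal A$ and all $z$,
$$\Pr[\mathrm{LAR}_L(\mathcal A)=z]\le\mathrm e^\gamma\prod_{A\in\mathcal A\setminus\mathcal B}\big(1+\kappa(\lambda)p_A\big)\,\Pr[\mathrm{LAR}_L(\mathcal B)=z].$$

In particular, take $t=0$ and $L=\lceil2\mathrm e\,nb\,m^k/\gamma\rceil$. We obtain $(\kappa s+\gamma)$-ADP on the datasets whose reported patterns meet the hypothesis. For fixed $k$, the expected time is polynomial in $n,b,m$ and $1/\gamma$.

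*Proof.* All traces below are over $\mathcal A$, and $\ell=\ell(\mathcal A)$. Say that $g$ *ends at* $z$ if $z\in C_g$. Then $gh$ ends at $z$ exactly when $h$ ends at $z$ and $g$ ends at $z\circ\sigma_h^{-1}$.

For each $A$ and $z$, exactly one letter of $A$ ends at $z$, namely the one with $y_\nu=z^{-1}(j_\nu)$. It touches row $i$ only if $i$ is a row of $A$ or $z(i)$ is a column of $A$. So the letters that end at $z$ and touch $i$ have total weight at most $2\ell$.

For a plan $z$ and a set $R$ of at most $2k$ rows, consider the traces with at most $j$ pieces that end at $z$ and whose maximal pieces all touch $R$. Let $U_j$ be their total weight, maximized over $z$ and $R$. Then $U_0=1$.

The pyramids with at most $j$ pieces that end at a given plan, and whose top touches a given row, have total weight at most $2\ell U_{j-1}$. Apply (T3) with one class for each row of $R$, consisting of the letters that touch that row. Choose the factors from last to first, so that the plan at which each factor must end is already determined. This gives
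$$U_j\le(1+2\ell U_{j-1})^{2k}\le\mathrm e^{\lambda U_{j-1}}.$$
By induction, $U_j\le\kappa$ for all $j$.

A nonempty trace counted by $G(\mathcal A,\mathcal A\setminus\{A\})$ is a pyramid whose top is a letter of $A$. Hence $G(\mathcal A,\mathcal A\setminus\{A\})\le1+\kappa p_A$, and the same bound holds in every subinstance. Applying Proposition IV.5 once for each removed constraint gives $\tau_{\mathcal A}(z)\le\prod_{A\in\mathcal A\setminus\mathcal B}(1+\kappa p_A)\,\tau_{\mathcal B}(z)$.

By (R3), each letter is the top of at most $\kappa$ candidates in expectation. There are at most $|\mathcal A|m^k$ letters, so (1) applies. Together with Lemmas IV.2 and IV.3, this proves the theorem. ∎

## VI. Applications

In this section $t=0$ and each record holds at most one constraint.

### A. Satisfiability

Consider $k$-CNF formulas in which each clause meets at most $D\le2^k/\mathrm e-1$ others. Corollary V.3 always produces a satisfying assignment, with
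$$\varepsilon\le\min\{\mathrm e,\ 1+5(D+1)2^{-k}\}\cdot2^{-k}+\gamma .$$
Proposition V.4 shows that $\varepsilon\ge2^{-k}$ is necessary.

The range of $D$ is also asymptotically optimal. Gebauer, Szabó and Tardos [25, Theorem 1.2] construct unsatisfiable formulas with $D=(1/\mathrm e+O(k^{-1/2}))2^k$.

### B. Independent Sets

Suppose each record is a private contact between two of $m$ people, and we must publish a large group that contains no contact. Here privacy needs no sparsity assumption.

**Corollary VI.1.** For every public $1\le d\le m$, there is an expected polynomial-time mechanism that is $\frac1{2d^2}$-ADP on all graphs and always outputs an independent set. If the average degree is at most $d$, the expected size is at least $m/(5d)$. For $m\ge10d$, any $\varepsilon$-ADP mechanism with these output guarantees has $\varepsilon\ge\frac1{50d^2}$.

*Proof.* Let $\mu$ include each vertex with probability $\theta=1/(2d)$, and let $\gamma=\theta^2/10$. All edge constraints agree with one another. So $Q(\mathcal A)=(1-\theta^2)^{|\mathcal A|}$ and $W(\mathcal A)\le2n$. Theorem V.2 with $L=\lceil4n/\gamma\rceil$ gives privacy loss at most $\gamma-\ln(1-\theta^2)\le1/(2d^2)$.

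Since distinct letters commute, every letter of a valid trace is already violated in the initial plan. Thus a vertex $v$ is output with probability at least $\theta-\deg(v)\theta^2-\gamma$. Summing over $v$ gives at least $m/(5d)$.

For the lower bound, the output on the empty graph has expected size at least $m/(5d)\ge2$. By convexity, it contains some fixed pair with probability $q\ge1/(50d^2)$. Adding that pair as an edge gives $1\le\mathrm e^\varepsilon(1-q)$, so $\varepsilon\ge q$. ∎

### C. Standard Differential Privacy

**Corollary VI.2.** In the product setting, suppose all $p_A\le p$. Fix $\lambda\le1/\mathrm e$, and let $\varepsilon\ge\varepsilon_0:=\kappa(\lambda)p+\gamma$. On the datasets with $\lambda_0(X)\le\lambda$, there is an $\varepsilon$-DP mechanism that violates each reported constraint with probability at most $\mathrm e^{-\varepsilon}(\mathrm e^{\varepsilon_0}-1)$. Its expected time is $\mathrm{poly}(n,m,1/\gamma)$.

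*Proof.* Following [4], empty each record independently with probability $\eta=\mathrm e^{\varepsilon_0-\varepsilon}$. Then run the mechanism $M$ of Corollary V.3. Call the combined mechanism $M'$.

Let $X$ and $X'$ differ in record $i$, and let $X^0$ have that record empty. Then
$$\Pr[M'(X)=z]\le\mathrm e^{\varepsilon_0}\Pr[M'(X^0)=z]\le\frac{\mathrm e^{\varepsilon_0}}\eta\Pr[M'(X')=z].$$
So $M'$ is $\varepsilon$-DP.

A retained constraint is never violated. An emptied one would be satisfied with probability one if it were restored. By ADP, it is therefore satisfied with probability at least $\mathrm e^{-\varepsilon_0}$. The violation probability is at most $\eta(1-\mathrm e^{-\varepsilon_0})$. ∎

For $p\le\lambda$ and $\gamma=p\lambda$, the bound is $(1+O(\lambda))\,p\,\mathrm e^{-\varepsilon}$. In the clause model, no $\varepsilon$-DP mechanism that always outputs a plan can guarantee less than $p\,\mathrm e^{-\varepsilon}$. Indeed, some clause is violated with probability at least $p$ on the empty dataset, and reporting it reduces this probability by a factor of at most $\mathrm e^\varepsilon$.

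## VII. Conclusion

We showed that ADP permits the publication of exactly feasible solutions to private constraints, a task that DP with comparable parameters cannot perform. For independent variables, this can be done efficiently throughout the classical local-lemma range. For clauses, the privacy loss is nearly the smallest possible.

The results have several limitations. As with any ADP release, a plan reveals that certain constraints are absent, which can matter to an adversary with correlated side information. The guarantee covers the output and not the running time. Under Shearer's condition alone, the running time is polynomial in a public bound on $W(\mathcal A)$, which may be large.

We leave open whether there is a near-linear-time private algorithm, and whether the restart argument extends to all commutative resampling oracles.
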